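# Linearly Many Simplex Pivots Suffice for the Generalized Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximum flow problem in a network with arbitrary positive gains, $n$ nodes besides the sink, and $m$ arcs of finite capacity. We prove that from every feasible basis the primal simplex method can reach an optimal basis in at most $m+n$ pivots, degenerate ones included. Each pivot has a strictly improving reduced cost, unless it pushes flow around a cycle of unit gain, in which case its reduced cost is zero. As a consequence, a polytope $\{f: Mf\le b,\ 0\le f\le c\}$ has diameter at most $2(m+n)$ when each column of the $n\times m$ matrix $M$ has at most one positive and one negative entry.

For networks without gains, we show that Hochbaum's pseudoflow-based simplex, started from its usual initial tree, can always finish within $m+n-1$ mergers. We also show that the generic pseudoflow algorithm can take exponentially many mergers, even on closure graphs. The short sequences are constructed from an optimal solution, so they bound the number of pivots needed and do not give a faster flow algorithm.

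## 1 Introduction

This paper concerns the number of iterations that a simplex algorithm needs to find a maximum flow. Hochbaum [Hoc98] introduced two algorithms, the pseudoflow algorithm and the pseudoflow-based simplex, that repeatedly merge a *strong* branch, which has excess, with a *weak* one. With the lowest label rule both take $O(mn)$ iterations, as does the simplex algorithm of Goldfarb and Hao [GH90]. For the pseudoflow algorithm with an arbitrary choice of mergers, [Hoc98] gives only a pseudopolynomial bound. We ask how short the best sequence of iterations is, and how long the worst one can be.

Our main answer holds for *generalized* networks, in which flow is multiplied by a gain factor on each arc. The generalized maximum flow problem has combinatorial polynomial algorithms [GPT91], strongly polynomial algorithms [V17, DKNOV24], and a weakly polynomial dual simplex algorithm [GJL02]. We have found no polynomial bound in the literature on the number of primal pivots it needs, or on the diameter of its polytope. The general diameter bound of [KK92] is quasi-polynomial. The strongly polynomial bound of Natura [N26] is for circuit walks, which need not follow edges.

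More is known without gains. Orlin [O97] gave a polynomial primal network simplex algorithm. The work closest to ours is that of Borgwardt, De Loera and Finhold [BDF18], who proved the Hirsch bound for ordinary network polytopes. Their walk takes no account of an objective. For monotone walks the Hirsch bound fails in general [T80] and holds for $2\times n$ transportation polytopes [BDFM14, BDL20].

We take two ideas from [BDF18]: root a target tree and use the parent edge of each node last, and mark inserted arcs so that they are not removed again. Gains create a new obstacle. A pivot may close a cycle that absorbs flow, and this reverses the flow on arcs inserted earlier. We avoid it by always entering an arc at a node where the ratio of the current dual price to the target dual price is largest. This one choice ensures that no cycle we close absorbs flow and that the objective never decreases.

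Our results are:

1. A bound of $m+n$ pivots for generalized maximum flow with finite capacities, from any feasible basis (Theorem 1). No pivot worsens the objective, and all have strictly improving reduced cost if no cycle has unit gain. The bound is tight up to the additive term $n$.
2. A bound of $2(m+n)$ on the diameter of generalized flow polytopes whose node constraints are all inequalities (Corollary 5).
3. For unit gains and the initial tree of [Hoc98], a sequence of at most $m+n-1$ iterations of the pseudoflow-based simplex, all of them mergers (Theorem 6).
4. An exponential lower bound for the pseudoflow algorithm with an adversarial choice of mergers (Theorem 9). It holds on closure graphs, the setting of Lerchs and Grossmann [LG65].

### 1.1 Notation

The network has node set $V\cup\{t\}$, where $t$ is the sink and $n=|V|$. The arc set $A$ has $m$ arcs, and may contain parallel arcs but no loops. Arc $e$ has capacity $c_e>0$, gain $\gamma_e>0$ and flow $f_e$.

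An arc $e=(u,v)$ has two *directions*: $u\to v$ with gain $\gamma_e$, and $v\to u$ with gain $1/\gamma_e$. *Pushing* $\delta$ along a direction $d$ removes $\delta$ from its tail and delivers $\gamma(d)\delta$ to its head. The direction $u\to v$ is *saturated* if $f_e=c_e$, and $v\to u$ is saturated if $f_e=0$.

Paths and cycles are simple, and may traverse an arc in either direction. Their gain is the product of the gains of the directions traversed.

## 2 The Generalized Maximum Flow Problem and the s-Excess Problem

**Problem Name:** *Generalized Maximum Flow*

**Instance:** *A network as above with finite capacities, and real weights $w_v$ for $v\in V$.*

**Optimization Problem:** *With $w_t=0$, solve*

$$
\begin{array}{lll}
\text{Max} & x_t\\
\text{subject to} & x_v=w_v+\sum_{e\text{ into }v}\gamma_ef_e-\sum_{e\text{ out of }v}f_e & v\in V\cup\{t\}\\
& x_v\ge 0 & v\in V\\
& 0\le f_e\le c_e & e\in A.
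\end{array}
$$

We call $x_v$ the *excess* of $v$. The equation for $t$ only defines the objective. A *basis* thus consists of $n$ basic variables among the $f_e$ and the $x_v$, $v\in V$, together with a choice of bound for each nonbasic arc.

We count all pivots, including those of step length zero and those that move an arc from one bound to the other. A pivot is *improving* if the objective increases at a positive rate as the entering variable leaves its bound. It is *neutral* if that rate is zero.

**Theorem 1.** *From every feasible basis of a generalized maximum flow problem with finite capacities, some sequence of at most $m+n$ primal simplex pivots reaches an optimal basis. No excess variable enters. Each pivot is improving, unless it pushes flow around a cycle of unit gain, in which case it is neutral.*

The theorem is proved in Sections 3–5. As many as $m$ pivots can be necessary: take one node of weight $m+1$, join it to $t$ by $m$ arcs of unit capacity, and start from $f=0$.

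Since no excess variable enters, a node whose excess is nonbasic at the start keeps exact flow balance throughout.

The extended network used in [Hoc98] for the s-excess problem has the same form. All gains are 1, the variables $x_v$ are its excess arcs, and its deficit arcs are arcs $(t,v)$. Their infinite capacities are dealt with at the end of Section 5.3.

## 3 Preliminaries and Definitions

**Branches.** A *branch* of a basis is a connected component of the basic arcs on $V\cup\{t\}$. By linear independence, a branch with $k$ nodes has at most $k$ basic variables, or $k-1$ if it contains $t$. The total is $n$, so equality holds for every branch.

The branch $W$ containing $t$ is therefore a tree with no basic excess variable. We call it *weak*. Every other branch is *strong*. A strong branch is either a tree with one basic excess variable, or has exactly one cycle and no basic excess variable. By independence, the gain of that cycle is not 1.

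**Degeneracy.** We use the usual lexicographic perturbation. Write the equations with right-hand side $w$, and let $B_1,\dots,B_n$ be the columns of the starting basis. Add $\sum_j\sigma_j\varepsilon^jB_j$ to $w$, where $\sigma_j=-1$ if the $j$th basic variable is at its upper bound and $\sigma_j=1$ otherwise.

In every basis, each basic variable changes by a nonzero polynomial in $\varepsilon$ without constant term. For small $\varepsilon>0$, the starting basis stays feasible, no basic variable of any basis is at a bound, and every feasible basis is also feasible for the original weights. Reduced costs do not depend on $w$. Hence pivots and optimal bases of the perturbed problem are pivots and optimal bases of the original. We assume from now on that the problem is nondegenerate.

**The target.** Choose $0<\eta<1$ so small that every vertex maximizing $x_t+\eta\sum_{v\in V}x_v$ also maximizes $x_t$. Fix such a vertex $(f^*,x^*)$ and call it the *target*. Let $F$ be its set of basic arcs. Its dual prices satisfy $\mu_t=1$ and $\mu_v\ge\eta$ for $v\in V$.

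Following the customary relabeling of generalized networks (see [GPT91]), define the *scaled gain* of a direction $d=(u\to v)$ by

$$g(d)=\gamma(d)\,\mu_v/\mu_u .$$

Scaling does not change the gain of a cycle.

**Lemma 2.** *Both directions of an arc of $F$ have scaled gain 1. Every direction saturated by $f^*$ has scaled gain at least 1. The set $F$ is a forest. Each of its trees has exactly one* root, *which is either $t$ or a node $v\in V$ with $x^*_v>0$, and all other nodes have $x^*_v=0$.*

*Proof.* The target basis is dual feasible by nondegeneracy, and the first two assertions are its reduced cost conditions. A cycle in $F$ would thus have gain 1, which is impossible in a basis. The rest follows from the description of branches and from nondegeneracy. □

For a node $v$ in the weak branch of the current basis, let $\lambda(v)$ be the scaled gain of the tree path from $v$ to $t$. This is the current dual price of $v$ divided by $\mu_v$. The path from $u$ to $v$ in $W$ has scaled gain $\lambda(u)/\lambda(v)$.

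## 4 A Marked Basis

### 4.1 Lists and Closed Nodes

Each node $v\in V\cup\{t\}$ gets a list $L(v)$ of directions with head $v$, in this order:

1. the directions into $v$ that are saturated by $f^*$;
2. the *child directions* $u\to v$, one for each child $u$ of $v$ in $F$;
3. the *parent direction* $p(v)\to v$, if $v$ has a parent $p(v)$ in $F$.

An arc outside $F$ is listed in one direction, and an arc of $F$ in both. There are $m+|F|\le m+n$ listed directions, each of scaled gain at least 1.

Directions are *struck* from the lists as the basis changes. A node $v$ that is not a root of $F$ is *closed* if $x_v=0$ and every direction in $L(v)$ other than its parent direction is struck. Initially, and after each pivot, we apply the following rules until neither changes anything:

- A direction of type 1 or 2 is struck if it is saturated.
- A child direction $u\to v$ is struck if $u$ is closed.

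Striking is permanent, and parent directions are never struck. Our pivots obey the following restriction.

**(R)** *Only unstruck listed directions enter, and a parent direction enters only when its head is closed.*

In particular no excess variable enters, so a closed node stays closed.

Let $\Delta(e,v)$ be the contribution of arc $e$ to the excess of its endpoint $v$ under the current flow, minus its contribution under $f^*$. The values of $\Delta$ at the two ends of an arc have opposite signs or are both zero. Moreover,

$$x_v-x_v^*=\sum_{e\text{ incident with }v}\Delta(e,v).\tag{1}$$

**Lemma 3.** *After any sequence of pivots obeying (R):*

*(a) If all directions of types 1 and 2 in $L(v)$ are struck, then $\Delta(e,v)\ge0$ for every arc $e$ at $v$ other than its parent arc.*

*(b) If $v$ is closed and $e$ is its parent arc, then $\Delta(e,v)\le0$, and the parent direction of $v$ is not saturated.*

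*Proof.* We use induction from the leaves of $F$.

For (a), first let $e\notin F$. If its listed direction leaves $v$, then $f^*$ minimizes the contribution of $e$ to $x_v$, so $\Delta(e,v)\ge0$. If its listed direction enters $v$, that direction was saturated when it was struck. The arc has not entered since, so $\Delta(e,v)=0$.

Now let $e$ join $v$ to a child $u$. If $u$ is closed, then (b) for $u$ gives $\Delta(e,u)\le0$, and hence $\Delta(e,v)\ge0$. Otherwise $u\to v$ was saturated when it was struck, and by (R) its reverse has not entered. It is therefore still saturated, and again $\Delta(e,v)\ge0$.

For (b), we have $x_v=x^*_v=0$, so (a) and (1) give $\Delta(e,v)\le0$. Since $0<f^*_e<c_e$, saturation of the parent direction would give $\Delta(e,v)>0$. □

### 4.2 The Properties Maintained

Along with the basis we keep a *current node* $z\in W$, an orientation of the basic arcs, and a set of *marked* directions. A basic excess variable $x_v$ is regarded as an arc oriented into $v$ from outside the network. Pushing along it means decreasing $x_v$.

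**Property 1** *No oriented arc enters $z$, and exactly one enters each other node of $V\cup\{t\}$. Every directed cycle of the orientation has gain greater than 1.*

In particular, $W$ is oriented away from $z$.

**Property 2** *Every marked direction is listed, is unstruck, and is the orientation of a basic arc.*

**Property 3** *Every path of basic arcs whose first step is a marked direction has scaled gain at least 1.*

**Property 4** *The node $z$ maximizes $\lambda$ on $W$. Equivalently, every path in $W$ that starts at $z$ has scaled gain at least 1.*

The paths in Property 3 may lie in any branch, and need not follow the orientation after their first step.

## 5 The Description of the Pivot Rule

In the following, an arc is *unmarked* if neither of its directions is marked.

```
begin
  Initialize (Section 5.1).
  while L(z) contains an unstruck direction do
      Select the first such direction d = (a → z), and mark it.
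      if the arc of d is basic then
          Orient it as d; z ← a.
      else
          Pivot with d entering, and orient its arc as d.
          Let q be the head of the oriented arc that leaves.
          Apply the striking rules; unmark all struck directions.
          Let U be the set of nodes joined to q by paths of
              unmarked basic arcs (including q).
          z ← a node of U with largest λ.
          Reverse the orientation of the path from q to z.
  end
end
```

### 5.1 Initialization

Apply the striking rules and mark nothing. Let $z$ maximize $\lambda$ on $W$, and orient $W$ away from $z$. Orient each strong tree away from the node whose excess is basic. In a strong branch with a cycle, orient the cycle so that its gain exceeds 1, and orient the other arcs away from the cycle. Properties 1–4 then hold.

### 5.2 An Iteration

**Lemma 4.** *Each iteration preserves Properties 1–4. Its pivot, if any, is well defined and obeys (R). The pivot is improving, or else it is a neutral push around a cycle of unit gain.*

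*Proof.* Suppose that $d$ is a parent direction. Then all earlier entries of $L(z)$ are struck, and $x_z=0$ because $z\in W\setminus\{t\}$. Thus a parent direction is selected only when its head is closed, which gives (R). The direction $d$ is not saturated. For a parent direction this is Lemma 3(b), and for the other types it holds because $d$ is unstruck.

*Case 1: the arc of $d$ is basic.* It is oriented $z\to a$. We claim that this direction is not marked. Otherwise both directions of the arc are listed, so one is the parent direction of some node $u$ and the other is the child direction out of $u$. Both have been selected, so $u$ is closed and the child direction is struck. But $d$ is unstruck by its selection, and $z\to a$ is unstruck by Property 2. This proves the claim.

Reversing the arc and moving to $a$ therefore preserves Properties 1 and 2. A path that begins with $d$ continues from $z$ inside $W$. By Property 4 and $g(d)\ge1$, it satisfies Property 3. Finally $\lambda(a)=g(d)\lambda(z)\ge\lambda(z)$, which gives Property 4.

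*Case 2: the arc of $d$ is nonbasic.* Let $H$ be the oriented basis with $d$ added. Every node has exactly one incoming arc in $H$. Follow incoming arcs backwards from $t$. This walk reaches $z$, uses $d$, and continues until it meets an excess variable or repeats a node.

If it repeats a node, it has found a directed cycle. A cycle that avoids $d$ has gain greater than 1 by Property 1. A cycle through $d$ consists of $d$ and the path from $z$ to $a$ in $W$, so its gain is at least 1 by Property 4. There are thus three possibilities:

- The walk ends at an excess variable. Decrease that excess and push the flow along the walk to $t$.
- The cycle has gain greater than 1. Push around the cycle, starting at the repeated node, and push the surplus from that node to $t$.
- The cycle has gain 1, and so contains $d$. Push around the cycle only.

Each of these changes preserves the equations, pushes a positive amount along $d$, and otherwise involves only basic variables. It is therefore the change made by the pivot. The pivot is improving in the first two cases and neutral in the third.

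In all three cases, flow is pushed only along the orientation. If a marked direction leaves, it is therefore saturated. By Lemma 3(b), applied to the new basis, it is not a parent direction. Hence it is struck and loses its mark, and Property 2 is preserved. This includes the case in which $d$ itself leaves.

We next check Property 3 in $H$, which implies it in the new basis. Only paths that use the arc of $d$ need attention.

- Suppose the path traverses $a\to z$. Its part before $a$ is empty or is covered by the old Property 3. Its part after $z$ is covered by the old Property 4. Since $g(d)\ge1$, its scaled gain is at least 1.
- Suppose it traverses $z\to a$. Its part before $z$ lies in the old tree $W$, and begins with a marked direction pointing towards $z$. This is impossible, since $W$ was oriented away from $z$.

It remains to check the new current node. Once the leaving arc is deleted, $q$ is the only node with no incoming arc, so its branch is a tree oriented away from $q$. The backward walk from $t$ reached $q$ before using the leaving arc, so this branch is the new $W$. If $H$ had a directed cycle of gain 1, the leaving arc was on it. Thus Property 1 holds with $q$ in place of $z$.

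Let $v\in W\setminus U$. The first marked arc on the path from $q$ to $v$ starts at some $u\in U$ and is traversed in its marked direction. Property 3 gives $\lambda(u)\ge\lambda(v)$. The maximum of $\lambda$ on $W$ is therefore attained in $U$, which gives Property 4. The path from $q$ to the new $z$ is unmarked, so reversing it establishes Property 1 and preserves Property 2. □

### 5.3 Termination

*Proof of Theorem 1.* No marked direction enters $z$, so the direction selected in an iteration is unmarked at that time. It then stays marked until it is struck. Hence each listed direction is selected at most once, and there are at most $m+n$ iterations.

At termination all of $L(z)$ is struck, so $z$ is a root of $F$. Lemma 3(a) and (1) give $x_z\ge x^*_z$. If $z\ne t$, then $x_z=0<x_z^*$, a contradiction. Thus $z=t$ and $x_t\ge x_t^*$. The solution is optimal, and by nondegeneracy so is its basis. The remaining assertions follow from Lemma 4. □

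For rational data, Cramer's rule allows $\varepsilon$ and $\eta$ to have polynomial bit length. The pivot sequence can then be computed in polynomial time by first solving a linear program for the target.

*Infinite capacities.* These may be allowed if the optimum is finite and no directed cycle of uncapacitated arcs has gain 1. After perturbing, replace each infinite capacity by a number exceeding every value in every basic solution. A pivot could reach such an artificial bound only if its step were unbounded in the true problem. An unbounded improving step contradicts the first assumption, and an unbounded neutral step contradicts the second.

### 5.4 The Diameter

**Corollary 5.** *Let $M$ be a real $n\times m$ matrix with at most one positive and at most one negative entry in each column, and let $c$ be finite. If $P=\{f: Mf\le b,\ 0\le f\le c\}$ is nonempty, its graph has diameter at most $2(m+n)$.*

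*Proof.* A variable with $c_e=0$ can be deleted, and a zero column adds at most 1 to the diameter. So assume there are neither.

Scale the variables so that all positive entries equal 1. Each column is then an arc, with its tail at the positive entry and its head at the negative entry. A missing endpoint is taken to be $t$, and arcs into $t$ get gain 1. Set $w=b+(\varepsilon,\dots,\varepsilon^n)$ for small $\varepsilon>0$. Represent the slack of row $v$ by an additional arc $(v,t)$ of gain 1, whose capacity exceeds every possible slack. The problem is nondegenerate, and the perturbed polytope is its face $x_v=0$, $v\in V$.

Since $\eta<1$, the target has no excess on $V$. Thus $F$ is a spanning tree rooted at $t$. Run the pivot rule from any vertex of the face. It stays in the face, and we claim that it ends at $f^*$.

At termination $x_t=x_t^*$, so Lemma 3(a) and (1) give $\Delta(e,t)=0$ for every arc at $t$. The child directions into $t$ are then struck but not saturated. As in the proof of Lemma 3, this means that every child $u$ of $t$ is closed. The parent arc of $u$ has $\Delta=0$, so Lemma 3(a) and (1) give $\Delta(e,u)=0$ for every arc at $u$. Continuing down $F$ proves the claim.

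An original arc outside $F$ enters at most once, and one in $F$ at most twice. A slack arc is never at its capacity, so it enters only if it belongs to $F$, and then at most once. This gives at most $m+|F|=m+n$ pivots.

Every vertex of $P$ is the limit, as $\varepsilon\to0$, of a perturbed vertex: maximize an objective for which it is the unique optimum. In the limit each pivot follows an edge of $P$ or stays in place. All vertices of $P$ are therefore within distance $m+n$ of one vertex. □

## 6 Pseudoflow-Based Simplex with Mergers Only

When all gains are 1, the rule of Section 5 may make neutral pivots between two weak nodes. The algorithms of [Hoc98] do not permit these. We now show, by a different argument, that they can be avoided from the usual initial tree.

We use the setting of [Hoc98]: a graph $(V,A)$ with node weights $w_v$, unit gains, and capacities that may be infinite. The excess $x_v$ may now be negative, in which case $-x_v$ is a *deficit*. A basis is a spanning forest with one root per branch, in which only roots may have nonzero excess and all other arcs are at their bounds. A branch is strong if its root has positive excess, and weak otherwise. Initially $f=0$ and every node is a root.

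An iteration enters a *merger arc*, that is, an unsaturated direction from a strong node to a weak node. It pushes flow from the strong root to the weak root. The amount is limited, in order along this path, by the excess of the strong root, the residual capacities, and the deficit of the weak root. The first bottleneck leaves the basis, following Cunningham's rule [C76]. The algorithm stops when no merger arc exists.

**Theorem 6.** *For every s-excess instance, there is a choice of merger arcs with which the pseudoflow-based simplex, started from its initial tree, stops within $m+n-1$ iterations.*

Subtract a small $\varepsilon>0$ from every weight. The excess of a root drops by $\varepsilon$ times the size of its branch. The net flow down a forest arc grows by $\varepsilon$ times the size of the subtree below it. Hence all roots have nonzero excess, and in a feasible basis all forest arcs are strictly between their bounds. Strong and weak branches keep their status.

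The perturbations of the limiting quantities strictly increase along the path of an iteration. The unique bottleneck of the perturbed problem is thus the first bottleneck of the original. It suffices to prove the theorem for the perturbed weights.

### 6.1 The Final Basis

Call $v$ a *supply node* if $w_v>0$, and a *demand node* if $w_v<0$.

**Lemma 7.** *There is a feasible basis with no merger arc such that the arcs of positive flow contain no directed cycle, no strong root has inflow, and no weak root has outflow.*

*Proof.* Consider the flows $0\le f\le c$ for which each $x_v$ lies between $0$ and $w_v$. Minimize the total excess of the supply nodes, and subject to that minimize $\sum_ef_e$. Take a vertex of the resulting face.

Its flow has no directed cycle, so it decomposes into paths from supply nodes to demand nodes. If a node with positive excess had inflow, we could reduce the flow on the part of a path that precedes this node. This keeps the first objective and improves the second. Likewise, a node with a deficit has no outflow.

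Since we are at a vertex, the arcs strictly between their bounds form a forest. By the perturbation, each of its trees contains a node of nonzero excess. Suppose that a tree contains two such nodes. Each is incident with positive flow, so by the preceding paragraph its excess lies strictly between $0$ and its weight. Flow could then be pushed either way between them, which is impossible at a vertex.

We therefore have a basis. A merger arc would allow the first objective to decrease. □

### 6.2 Running the Algorithm Backwards

Start from the basis of Lemma 7. Number the nodes so that every arc with positive flow goes from a lower number to a higher one. Call a node *active* if it is incident with an arc of positive flow.

While active nodes exist, we perform a *retreat*. Retreats never give flow to an arc that has none. They also maintain the conditions that strong roots have no inflow and weak roots have no outflow. A retreat first chooses two nodes $\rho$ and $\rho'$.

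1. Suppose that some strong node is active, and let $a$ be the highest such node. Let $\rho$ be the root of its branch.
   - (i) If an arc $(a,b)$ has positive flow, then $b>a$, so $b$ is weak and the arc is at its capacity. Add this arc to the forest and *mark* it. Let $\rho'$ be the root of the branch of $b$.
   - (ii) Otherwise $a$ has inflow and no outflow, so $a\ne\rho$. Let $\rho'=a$.
2. Suppose that no strong node is active. Let $\rho$ be the lowest active node. It has outflow and no inflow, so it is not a weak root. Let $\rho'$ be the root of its branch.

In each case $\rho$ and $\rho'$ are distinct nodes of one tree. The node $\rho$ has no inflow and $x_\rho\ge0$, while $\rho'$ has no outflow and $x_{\rho'}\le0$.

Push flow from $\rho'$ to $\rho$ along the tree until an arc reaches a bound. The amount is positive. It is finite because the path arc at $\rho$ is directed out of $\rho$, so its flow decreases. Delete the arc that reached a bound, and make $\rho$ and $\rho'$ the roots of the two parts. The result is a feasible basis in which $\rho$ is strong and $\rho'$ is weak, and the conditions on roots still hold.

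In the new basis the deleted arc, directed towards $\rho'$, is a merger arc. Entering it pushes flow from $\rho$ to $\rho'$ along the same path. This push stops exactly at the previous basis, where $(a,b)$ is saturated in case 1(i), $x_{\rho'}=0$ in case 1(ii), and $x_\rho=0$ in case 2. Thus *every retreat is the reverse of a simplex iteration.*

**Lemma 8.** *A retreat never increases the flow on a marked arc.*

*Proof.* For a marked forest arc $(u,v)$, its *tail side* is the component of $u$ when the arc is removed from its tree. We maintain that the tail side contains only nodes numbered at most $u$, and contains no weak root. During a retreat we count $\rho'$ as a weak root.

A newly marked arc $(a,b)$ satisfies this by the choice of $a$. For an older marked arc $(u,v)$ in the branch of $a$, we have $u<v\le a$. So $a$ is not on its tail side, and neither case 1(i) nor case 1(ii) affects that side.

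For a marked arc $(u,v)$ in the branch of $b$, the tail side grows only if it contains $b$. It then gains only nodes numbered at most $a<b\le u$, and gains no weak root. Case 2 changes neither the tree nor its weak root, and deleting an arc only shrinks tail sides.

Since $\rho'$ is never on the tail side, a push from $\rho'$ can traverse $(u,v)$ only from $v$ to $u$. □

*Proof of Theorem 6.* Each retreat deletes one arc from the forest. An arc deleted at flow zero is never added again, so this happens at most $m$ times.

By Lemma 8, an arc deleted at its capacity is unmarked. Every added arc is marked, so such an arc belongs to the forest of Lemma 7 and is being deleted for the first time. This happens at most $n-1$ times.

The process therefore ends within $m+n-1$ retreats. It ends with $f=0$, which is the initial basis. Reversing the retreats gives the required iterations. □

## 7 The Generic Pseudoflow Algorithm

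A merger in the pseudoflow algorithm [Hoc98] pushes the entire excess $\delta$ of the strong root towards the weak root. When the push meets an arc of residual capacity $r\le\delta$, that arc is saturated and removed from the forest. Its tail becomes a root with excess $\delta-r$, and the push continues with $r$ units. Whatever reaches the weak root is added to its excess.

**Theorem 9.** *For each $k\ge1$ there is an instance with $2k+2$ nodes and $4k+1$ arcs on which some choice of merger arcs makes the pseudoflow algorithm perform at least $2^k$ mergers from its initial tree. The same holds for an instance with $6k+4$ nodes in which all capacities are infinite.*

*Proof.* We use a doubling network in the style of Zadeh [Z73]. The nodes are $p_j$ and $q_j$ for $0\le j\le k$. Level 0 is an arc $(p_0,q_0)$ of capacity 1. Level $j\ge1$ consists of the arcs

$$(p_j,p_{j-1}),\quad(p_j,q_{j-1}),\quad(p_{j-1},q_j),\quad(q_{j-1},q_j),$$

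each of capacity $2^{j-1}$. The weight of $p_k$ is $2^k$, the weight of $q_k$ is $-2^k$, and all other weights are zero. We run cross$(k,p_k,q_k)$:

```
procedure cross(j, u, v)
  if j = 0 then
      Merge along u → v, and deliver the unit to q_k.
  else
      Merge along u → p_{j-1};  cross(j-1, p_{j-1}, q_{j-1}).
      Merge along u → q_{j-1};  cross(j-1, q_{j-1}, p_{j-1}).
end
```

For a given call, let $Q$ be the path from $v$ to $q_k$ through the third arguments of the enclosing calls. We show by induction on $j$ that the call can be executed whenever the following conditions hold.

- No arc of level at most $j$ is in the forest. Levels below $j$ have zero flow. Level $j$ has zero flow if $u=p_j$, and is at capacity if $u=q_j$.
- The node $u$ is a singleton branch with excess $2^j$. The nodes of index below $j$ have excess zero.
- All forest arcs lie on $Q$, and each branch on $Q$ is rooted at its node nearest to $q_k$. The nodes of $Q$ other than $q_k$ have excess zero. The residual capacities along $Q$ and the deficit of $q_k$ are at least $2^j$.

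The call moves all the excess of $u$ to $q_k$, sending $2^j$ units along $Q$. It moves the arcs of level $j$ to their opposite bounds and leaves the lower levels at zero flow. Afterwards all forest arcs again lie on $Q$, rooted in the same way.

For $j=0$, the merger saturates $u\to v$ and carries one unit to the root of the branch of $v$. If that root is not $q_k$, it is now strong and the next node of $Q$ is weak. We deliver the unit by merging along the next arc of $Q$ and repeating. Any arc saturated on the way is removed and leaves behind a root of excess zero.

For $j\ge1$, the first merger saturates its arc and leaves $2^{j-1}$ units at each of $u$ and $p_{j-1}$. The first recursive call meets the conditions, with $q_{j-1}\to v$ prepended to $Q$. It saturates that direction, so $q_{j-1}$ ends as a weak singleton. The second merger moves the remaining $2^{j-1}$ units to $q_{j-1}$. The second recursive call then meets the conditions, with $p_{j-1}\to v$ prepended to $Q$. It saturates that direction and restores level $j-1$ to zero flow. This completes the induction.

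The initial tree meets the conditions for $j=k$, and there are $2^k$ calls with $j=0$. This proves the first assertion.

For the second, replace each arc $e=(u,v)$ by a node $z_e$ of weight $c_e$ with uncapacitated arcs $(z_e,u)$ and $(z_e,v)$, and subtract $c_e$ from $w_u$. Move the original weight $2^k$ of $p_k$ to a new node $\sigma$ with an uncapacitated arc $(\sigma,p_k)$.

First merge along every arc $(z_e,u)$. The node $u$ is weak each time, since its excess never rises above zero. Then merge along $(\sigma,p_k)$. The original nodes are now roots with their original excesses.

From here on, flow $f_e$ is represented by flow $f_e$ on $(z_e,v)$ and flow $c_e-f_e$ on $(z_e,u)$. If $e$ is in the forest, so are both of these arcs. Otherwise $z_e$ is a leaf attached by the arc that carries $c_e$. A push across $e$ in either direction enters $z_e$ along a direction with the same residual capacity, and leaves along one of infinite capacity. Splits therefore create the same roots with the same excesses, and each merger of the first instance is reproduced by one merger. □

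## 8 Open Questions

Three cases are not covered by our proofs. Theorem 1 does not allow arbitrary arc costs. Corollary 5 does not bound the diameter of faces defined by equality rows. Theorem 6 applies only to the usual initial tree, and we do not know whether linearly many mergers suffice from an arbitrary basis. It also remains to find a rule that achieves these bounds without first computing an optimum.
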